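# Typical Rectangular Classes in Euclidean Half Spaces: A Conjecture of Ben-David, Eiron and Simon Is False

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Eiron and Simon (2002) showed that almost no square Boolean matrix of a fixed large VC dimension has an embedding in half spaces that is much better than the trivial one. They conjectured the same for matrices with $m$ concepts and $n\le m$ instances. We disprove this conjecture by showing that, in a wide range of sizes, a typical class is concentrated around a single concept.

Fix $d\ge2$, and let $m$ lie between $n^{d/2}$ and $n^d$, at least a suitable polylogarithmic factor away from both ends. For all such sizes, in almost every $m\times n$ matrix of VC dimension at most $d$, any two rows differ in $o(n)$ places. For each large $m$ and a positive proportion of the values of $n$ in this range, they differ in at most $m^{1/d}\operatorname{polylog} m$ places. For these values of $n$, at the end of the range where $m\approx n^{d/2}$, the optimal dimension of almost every matrix is $n^{1/2}$ and its optimal margin is $n^{-1/4}$, up to polylogarithmic factors. The conjectured exponents tend to $1$ and $-1/2$ as $d$ grows.

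The proof rests on new counting bounds. These also show that, for $d\ge3$, there are only $2^{o(n^{2-1/d})}$ square matrices of order $n$ and VC dimension at most $d$.

**Keywords:** Concept Learning, Embeddings in Half Spaces, Sign Rank, VC Dimension, Typical Structure

## 1. Introduction

A kernel method learns a concept class by representing its members as half spaces. Its standard guarantees depend on the dimension or on the margin of the representation. A class on $n$ instances can always be represented in dimension $n$ with margin $1/\sqrt n$, and one would hope to do much better when its VC dimension is small.

Ben-David, Eiron and Simon (2002) showed that this hope usually fails for classes with $n$ concepts. Almost all $n\times n$ matrices of VC dimension less than $2k$ need dimension $\Omega(n^{\tau_k}/\log n)$ and allow only margin $O(n^{-\tau_k/2}\log n)$, where

$$\tau_k=1-\frac{2^k+k-2}{k2^k-1}.$$

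The exponent $\tau_k$ tends to $1$. The authors interpreted the result as a statement about typical classes of small VC dimension. However, a class of VC dimension $d$ may have about $n^d$ concepts, and their argument deteriorates as concepts are added. In Section 6 of their paper they attribute this to the method of proof, and they conjecture a positive answer to the following question.

> For $m\ge n$, are almost all $m\times n$ matrices of a given VC dimension essentially as hard to embed as the square ones?

We show that the answer is negative for every $k\ge3$. The reason is structural, so we study a second question.

> What does a typical class with $m$ concepts, $n$ instances and VC dimension at most $d$ look like?

Our results concern a fixed $d\ge2$ and sizes with $m^{1/d}\operatorname{polylog}m\le n\le m^{2/d}/\log m$.

In Section 3 we show that, for all these sizes, almost every matrix has Hamming diameter $o(n)$. Thus one concept approximates the whole class, and the class embeds approximately in dimension one. We then prove the much stronger bound $m^{1/d}\operatorname{polylog}m$ on the diameter, for a positive proportion of the values of $n$ in every interval $[(1-\delta)N,N]$ with $N$ in the range. A small diameter yields good exact embeddings. For those sizes with $m\approx n^{d/2}$, we find that the typical dimension is $n^{1/2}$ and the typical margin is $n^{-1/4}$, up to polylogarithmic factors, whatever the value of $d$. A kernel that attains this margin can be written down from any single concept of the class.

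In Sections 4 and 5 we prove the counting theorem behind these results. In our range there are $2^{\Theta(nm^{1-1/d})}$ matrices of VC dimension at most $d$, so an average column carries about $m^{1-1/d}$ bits. On a large set of columns where two rows disagree everywhere, a column carries only $o(m^{1-1/d})$ bits. Two distant concepts therefore make a class rare. Section 4 reduces both estimates to extremal statements about partially specified matrices, and Section 5 proves these statements.

The closest earlier work on embeddings is by Alon, Moran and Yehudayoff (2016). They showed that the largest dimension needed by an $n\times n$ matrix of VC dimension $d$ lies between $n^{1-1/d-O(1/d^2)}$ and $O(n^{1-1/d})$. They also found maximum classes that need polynomial dimension. These are worst-case results. Hard matrices exist for every $m\ge n$, since rows can be repeated, and our theorem says that they can be a vanishing minority.

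Alon, Balogh, Bollobás and Morris (2011) counted graphs of bounded VC dimension up to a polylogarithmic factor in the exponent. They asked whether this factor can be removed, and what a typical such graph looks like. Alon, Moran and Yehudayoff (2016) and Fox, Pach and Suk (2024) reduced the factor to one logarithm; the latter bound is $2^{O(nm^{1-1/d}\log m)}$ for $m\times n$ matrices. Our argument needs the exponent up to a constant factor. For square matrices and $d\ge3$, it gives $2^{o(n^{2-1/d})}$.

We borrow several ideas. The distinction between light and heavy $d$-sets goes back to Füredi (1991). Sudakov and Tomon (2020) and Janzer and Pohoata (2020) combined it with the hypergraph removal lemma to obtain $o(\cdot)$ bounds on the number of edges of certain sparse graphs. In their setting almost all entries of the matrix are zero. In ours the undetermined entries sit in an arbitrary background, and most of Section 5 is spent on this difficulty. Section 4 uses the container lemma of Morris, Samotij and Saxton (2018). Deriving a counting bound from an extremal bound by sampling and containers follows the approach of Ferber, McKinley and Samotij (2020).

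## 2. Definitions

Throughout, $d\ge2$ is fixed and logarithms have base 2. Implicit constants depend only on $d$ unless we say otherwise. We put

$$t=2^{d+1},\qquad u=(d+1)t,\qquad \kappa=3du+1 .$$

We abbreviate $A\cup\{x\}$ and $A\setminus\{x\}$ by $A+x$ and $A-x$.

### 2.1 Matrices, Embeddings and Diameter

The rows of a Boolean matrix are concepts and its columns are instances. A set of columns is *shattered* if every Boolean pattern occurs on it. The *VC dimension* is the largest size of a shattered set.

An *embedding* in dimension $r$ maps the columns to points in the unit ball of $\mathbb R^r$ so that, for each row, some hyperplane separates the ones from the zeros. It has *margin* $\gamma$ if all points are at distance at least $\gamma$ from all these hyperplanes. In an *$\eta$-approximate* embedding, each row may disregard an $\eta$ fraction of the columns.

**Definition 1** *Let $\mathcal V(m,n)$ be the set of $m\times n$ Boolean matrices of VC dimension at most $d$, and let $H(m,n)=\log|\mathcal V(m,n)|$. We write $q=m^{1/d}$, and call $n$* admissible *for $m$ if*

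$$q\log^{\kappa+1}m\le n\le q^2/\log m .$$

*The* diameter *of a matrix is the largest Hamming distance between two of its rows.*

In the notation of Ben-David, Eiron and Simon, $\mathcal V(m,n)=\mathcal D(m,n,d+1)$. The next lemma is a standard observation; its first part is essentially due to Alon, Frankl and Rödl (1985).

**Lemma 2** *A matrix with $n$ columns and diameter at most $\Delta$, for an integer $\Delta$, has an embedding in dimension $2\Delta+1$ and an embedding with margin $1/\sqrt{8\Delta+2}$. It also has a $(\Delta/n)$-approximate embedding in dimension $1$ with margin $1$.*

**Proof** Number the columns $1,\dots,n$. Fix a row $f_0$ and put $\chi(x)=1-2f_0(x)$. Let another row differ from $f_0$ on the set $S$.

For the first claim, map $x$ to $\chi(x)(1,x,\dots,x^{2\Delta})$, rescale, and use as weights the coefficients of $\frac12-\prod_{y\in S}(x-y)^2$. For the second, map $x$ to $\chi(x)(e_x,1)/\sqrt2$ and use the weights $(\mathbf 1_S,-\frac12)$. For the third, map $x$ to $-\chi(x)$ and disregard $S$. ■

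### 2.2 Templates

**Definition 3** *A* template *is a matrix over $\{0,1,*,?\}$. Its entries $0$ and $1$ are* fixed*, its entries $*$ are* stars*, and its entries $?$ are* blocked*. A* copy *of a Boolean matrix $F$ in a template is given by injections of the rows and of the columns of $F$ that send every entry of $F$ to a star or to a fixed entry of the same value.*

Let $U$ be the $t\times(d+1)$ matrix whose rows are all the Boolean patterns. For $b\in\{0,1\}$, let $U_b$ be $U$ without the row $(b,\dots,b)$. A Boolean matrix belongs to $\mathcal V(m,n)$ exactly when it has no copy of $U$. Let $\mathcal A(m,n)\subseteq\mathcal V(m,n)$ consist of the matrices that have no copy of $U_0$ and no copy of $U_1$.

**Definition 4** *A family $\mathcal F$ of Boolean matrices is* $\epsilon$-unavoidable *if there are positive integers $s$ and $n_0$ with the following property. Let a template have $n\ge n_0$ columns and at least $\epsilon(n/s)^d$ rows, each with at least $s$ stars and at most $s$ blocked entries. Then it contains a copy of a member of $\mathcal F$.*

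### 2.3 Known Results That We Use

1. A class of VC dimension at most $j$ on $k$ points has at most $(k+1)^j$ members (Sauer, 1972).
2. If the members of a class of VC dimension at most $d$ on $n$ points have pairwise distance at least $\Delta\ge1$, there are $O((n/\Delta)^d)$ of them (Haussler, 1995).
3. The *one-inclusion graph* of a class joins members at distance one. If the VC dimension is at most $d$, this graph has an orientation with all out-degrees at most $d$ (Haussler, Littlestone and Warmuth, 1994).
4. By Shearer's inequality (Chung et al., 1986), $H(m,n)/m$ is non-increasing in $m$ and $H(m,n)/n$ is non-increasing in $n$. Repeating a row or a column shows that $H$ itself is non-decreasing in both arguments.
5. A *simplex* in a $d$-uniform hypergraph is a $(d+1)$-set all of whose $d$-subsets are edges. For every $\delta>0$ there is $\xi>0$ such that, for large $n$, a $d$-uniform hypergraph with $n$ vertices and fewer than $\xi n^{d+1}$ simplices can be made simplex-free by deleting at most $\delta n^d$ edges. This is the removal lemma (Gowers, 2007; Nagle, Rödl and Schacht, 2006).

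A *constraint* of type $(k_0,k_1)$ on a set $V$ is a pair $(A_0,A_1)$ of disjoint subsets with $|A_i|=k_i$. A function $V\to\{0,1\}$ *violates* it if it is $0$ on $A_0$ and $1$ on $A_1$. We need the case $r=m$ of Theorem 1.4 of Morris, Samotij and Saxton (2018).

**Theorem 5** *Let $\mathcal K$ be a nonempty multiset of constraints of type $(k_0,k_1)\ne(0,0)$ on a set $V$ of size $v$. Let $b\le\mu\le v$ be positive integers and let $K_0>0$. Suppose that, for all $T_0,T_1\subseteq V$ of sizes $\ell_0\le k_0$ and $\ell_1\le k_1$, not both zero, at most*

$$K_0\,\frac{b^{\ell_0+\ell_1-1}}{\mu^{\ell_0}v^{\ell_1}}\,|\mathcal K|$$

*constraints satisfy $T_0\subseteq A_0$ and $T_1\subseteq A_1$. Put $\delta=2^{-(k_0+k_1)(k_0+k_1+1)}/K_0$.*

*Then there are at most $\binom v{\le k_0b}\binom v{\le k_1b}$ partial assignments such that every function with at most $\mu$ ones that violates no constraint extends one of them. Each of these assignments has at least $\delta v$ zeros or at least $\delta\mu$ ones.*

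## 3. Upper Bounds on the Diameter of Almost All Classes

Our main results are the following two theorems.

**Theorem 6** *Let $\eta>0$. For all sufficiently large $m$ and every admissible $n$, all but a $2^{-m}$ fraction of the matrices in $\mathcal V(m,n)$ have diameter at most $\eta n$.*

**Theorem 7** *For every $\delta>0$ there is $c=c(d,\delta)>0$ such that the following holds for all sufficiently large $m$ and every admissible $N$. For at least $cN$ integers $n\in[(1-\delta)N,N]$, all but a $2^{-m}$ fraction of the matrices in $\mathcal V(m,n)$ have diameter at most $m^{1/d}\log^\kappa m$.*

We derive both from a counting theorem, which is proved in Sections 4 and 5.

**Theorem 8** *As $m\to\infty$, uniformly for $q\log^\kappa m\le n\le m$,*

$$H(m,n)=O(nm/q)\qquad\text{and}\qquad\log|\mathcal A(m,n)|=o(nm/q).$$

### 3.1 The Value of a Column

The lower bound that matches Theorem 8 comes from the usual polynomial designs.

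**Lemma 9** *If $2q\le n\le q^2$, there are at least $2^{nm/(4q)}$ Boolean $m\times n$ matrices in which no two rows have $d$ ones in common. These matrices have VC dimension at most $d$, even after zero rows are added.*

**Proof** Take a prime $p\in[q,2q]$ and put $j=\lfloor n/p\rfloor$, so that $n/(4q)\le j\le p$. Identify $jp$ of the columns with $J\times\mathbb F_p$, where $J\subseteq\mathbb F_p$ has size $j$. Give the rows distinct polynomials of degree less than $d$. Let the ones of each row form an arbitrary subset of the graph of its polynomial over $J$.

There are $2^{jm}$ choices, and two graphs share fewer than $d$ points. Shattering $d+1$ columns would require two rows with $d$ common ones. ■

**Lemma 10** *For every $\delta>0$ there is $c>0$ such that, for large $m$, for $q\log^\kappa m\le n\le q^2/\log m$ and for $\delta n\le j<n$,*

$$H(m,n)-H(m,n-j)\ge c\,nm/q .$$

**Proof** Let $m_2=\lceil\beta m\rceil$ for a small constant $\beta>0$. Take $M_1\in\mathcal V(m-m_2,n-j)$, and an $m_2\times j$ matrix $M_2$ from Lemma 9, which applies for large $m$. Form

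$$\begin{pmatrix}M_1&0\\ M_1'&M_2\end{pmatrix},$$

where every row of $M_1'$ equals the first row $f$ of $M_1$.

Neither block of columns contains a shattered $(d+1)$-set. A column $x$ of the first block and a column of the second never show the pattern $(1-f(x),1)$. Hence the matrix belongs to $\mathcal V(m,n)$. By Shearer's inequality,

$$H(m,n)\ge H(m,n-j)-2\beta H(m,n)+\tfrac14\delta\beta^{1-1/d}\,nm/q .$$

By Theorem 8, the last term is more than twice the subtracted one when $\beta$ is small enough. ■

**Lemma 11** *Let $q\log^\kappa m\le w<n\le m$. The fraction of $\mathcal V(m,n)$ that has diameter at least $w$ is at most*

$$2^{\,H(m,n-w)-H(m,n)+o(wm/q)} .$$

**Proof** Suppose that two rows differ in every column of a $w$-set $W$. Complement some columns of $W$ so that these rows become all zero and all one on $W$. The resulting $m\times w$ matrix lies in $\mathcal A(m,w)$, because a copy of $U_0$ or $U_1$, together with one of the two constant rows, would shatter $d+1$ columns.

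The whole matrix is determined by $W$, the complemented columns, a member of $\mathcal A(m,w)$ and a member of $\mathcal V(m,n-w)$. The first two items take at most $w\log(2n)=o(wm/q)$ bits. Apply Theorem 8. ■

### 3.2 Proofs of the Diameter Bounds

**Proof of Theorem 6** We may assume $\eta<1/2$. Apply Lemmas 10 and 11 with $j=w=\lceil\eta n\rceil$. The exceptional fraction is at most $2^{-(c-o(1))nm/q}\le2^{-m}$. ■

**Proof of Theorem 7** We may assume $\delta\le1/4$. Put $w=\lceil q\log^\kappa m\rceil=o(N)$, $N'=N-\lfloor\delta N\rfloor$ and $G(n)=H(m,n)-H(m,n-w)$. By monotonicity and Lemma 10, there is $c_1=c_1(d,\delta)>0$ such that

$$\sum_{N'<n\le N}G(n)=\sum_{i=0}^{w-1}\bigl(H(m,N-i)-H(m,N'-i)\bigr)\ge w\bigl(H(m,N-w)-H(m,N')\bigr)\ge c_1Nwm/q .$$

By Shearer's inequality and Theorem 8, each term satisfies $G(n)\le(w/n)H(m,n)\le C_1wm/q$ for some $C_1=C_1(d)$. Hence at least $c_1N/(2C_1)$ terms satisfy $G(n)\ge c_1wm/(2q)$. For each such $n$, Lemma 11 bounds the fraction of matrices of diameter at least $w$ by $2^{-(c_1/2-o(1))wm/q}\le2^{-m}$. ■

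As in the original conjecture, our matrices may have repeated rows. The small diameter is not caused by this convention.

**Proposition 12** *Let $m_0$ be large and let $n_0$ be admissible for $m_0$. There are $m=\Theta(m_0)$ and $n=\Theta(n_0)$ such that a $1-o(1)$ fraction of the classes of exactly $m$ distinct concepts on $n$ points with VC dimension at most $d$ have diameter at most $m^{1/d}\log^\kappa m$.*

**Proof** Put $q_0=m_0^{1/d}$. Choose $m\le m_0$ and $n\le n_0$ to maximize

$$H(m,n)-\frac{n_0m+m_0n}{16q_0}.$$

By Lemma 9, the maximum is at least $n_0m_0/(8q_0)$. Theorem 8 and monotonicity then force $m=\Theta(m_0)$ and $n=\Theta(n_0)$.

With $w=\lceil q\log^\kappa m\rceil$, maximality gives $H(m,n)-H(m,n-w)\ge wm_0/(16q_0)$. So almost all matrices have diameter less than $w$, by Lemma 11. Maximality also gives $H(m,n)-H(m-1,n)\ge n_0/(16q_0)$. So the fraction of matrices with a repeated row is at most $m^22^{-n_0/(16q_0)}=o(1)$. Finally, each class of $m$ distinct concepts corresponds to exactly $m!$ matrices. ■

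### 3.3 Consequences for Dimension and Margin

**Corollary 13** *Let $m$ be large and let $N=\lfloor m^{2/d}/\log m\rfloor$. For $\Omega(N)$ integers $n\in[N/2,N]$, all but a $2^{1-m}$ fraction of the matrices in $\mathcal V(m,n)$ have the following properties.*

1. *The least dimension of an embedding is $n^{1/2}(\log n)^{\pm O(1)}$.*
2. *The largest margin of an embedding is $n^{-1/4}(\log n)^{\pm O(1)}$.*
3. *There is an $n^{-1/2}(\log n)^{O(1)}$-approximate embedding in dimension $1$ with margin $1$.*

**Proof** Here $q=\Theta(\sqrt{n\log n})$. Theorem 7 and Lemma 2 supply all the embeddings.

For the converse bounds we use two facts, which appear as Theorem 11 and Corollary 20 in Ben-David, Eiron and Simon (2002). First, for $n\le m$, at most $2^{O(rm\log n)}$ matrices embed in dimension $r$ (Alon, Frankl and Rödl, 1985). By Lemma 9, all but a $2^{-m}$ fraction of $\mathcal V(m,n)$ therefore need dimension $\Omega(n/(q\log n))$. Second, an embedding with margin $\gamma$ yields one in dimension $O(\gamma^{-2}\log(mn))$ (Arriaga and Vempala, 1999). The same matrices thus have margin $O(\sqrt{q/n}\,\log n)$. ■

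Take $d=2k-1$ with $k\ge3$, so that $\mathcal V(m,n)$ is the family $\mathcal D(m,n,2k)$ of the conjecture. Then $\tau_k\ge14/23>1/2$. At the sizes in Corollary 13, almost every matrix beats both conjectured bounds by a power of $n$. **The conjecture is therefore false for every $k\ge3$**, for dimension and for margin, with exact or approximate embeddings.

The same counting theorem shows that the growth of $H$ changes at $n\approx m^{2/d}$. In the admissible range, $H(m,n)=\Theta(nm^{1-1/d})$ by Theorem 8 and Lemma 9. Beyond it we have the following bound.

**Corollary 14** *If $m^{2/d}\log^{\kappa+2}m\le n\le m$, then $H(m,n)=o(nm^{1-1/d})$. In particular, $|\mathcal V(n,n)|=2^{o(n^{2-1/d})}$ for $d\ge3$.*

**Proof** Put $w=\lceil q\log^\kappa m\rceil$. As long as two rows differ in $w$ of the remaining columns, remove these $w$ columns. As in Lemma 11, they can be described with $o(wm/q)$ bits. What is left has diameter less than $w$, and can be described with $n+mw\log(n+1)=o(nm/q)$ bits. ■

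## 4. Counting Matrices That Avoid a Pattern

**Theorem 15** *Let $\mathcal F$ be $\{U\}$ or $\{U_0,U_1\}$, and suppose that $\mathcal F$ is $\epsilon$-unavoidable. Let $m$ be sufficiently large in terms of $d$ and $\epsilon$, and let $q\log^\kappa m\le n\le m$. Then the number of Boolean $m\times n$ matrices with no copy of a member of $\mathcal F$ is $2^{O(\epsilon^{1/d}nm/q)}$. The implicit constant does not depend on $\epsilon$.*

Section 5 shows that $\{U\}$ is $\epsilon$-unavoidable for some $\epsilon$, and that $\{U_0,U_1\}$ is $\epsilon$-unavoidable for every $\epsilon>0$. Theorem 8 then follows from Theorem 15.

Let $s$ and $n_0$ be as in Definition 4, and put

$$\sigma=\epsilon^{1/d}n/q,\qquad\Lambda_0=\lceil\sigma\log^3m\rceil .$$

Thus $\epsilon n^d=m\sigma^d$. We show how to describe any $\mathcal F$-free matrix $M$ with $O(m\sigma)$ bits. Note that $M\in\mathcal V(m,n)$.

### 4.1 A First Approximation

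This step is the packing argument used in the earlier counting bounds. List rows of $M$ one at a time, always taking a row that is farthest from those already listed. Stop when every row is within distance $\Lambda_0$ of the list.

By Haussler's bound, the $i$th listed row is within distance $O(ni^{-1/d})$ of an earlier one, for $i\ge2$. The list has $O((n/\Lambda_0)^d)$ members. Describe each listed row by its differences from the nearest earlier one, and assign to every row of $M$ a nearest listed row. This takes

$$O\bigl(n+m\log m+n^d\Lambda_0^{1-d}\log m\bigr)=o(m\sigma)$$

bits. It determines a matrix $M_0$ that differs from $M$ in at most $\Lambda_0$ entries of each row.

### 4.2 One Container Step

Let $D\ge\sigma$ be an integer, and put

$$\Lambda=\min(2D,\Lambda_0),\qquad\lambda=\Lambda/\sigma,\qquad m_1=\lceil4\cdot32^d\,m/\lambda^d\rceil .$$

Then $2\le\lambda\le2\log^3m$ and $m_1\Lambda=O(\lambda^{1-d}m\sigma)$.

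Let $P$ be an $m\times n$ template with no blocked entries and at most $2D$ stars in each row. Call a row *active* if it has more than $D$ stars. Let $\mathcal M$ be the set of $\mathcal F$-free completions of $P$ that differ from $M_0$ in at most $\Lambda_0$ entries of each row.

**Lemma 16** *There is $\zeta=\zeta(d)>0$ with the following property. Suppose that $P$ has $m'\ge m_1$ active rows. Then there are at most $\binom{2Dm}{\le um_1\Lambda}^2$ ways of fixing some stars in active rows such that every member of $\mathcal M$ agrees with one of them. Each of them either fixes at least $\zeta Dm'$ stars, or fixes at least $\zeta\Lambda m'$ stars to values different from those of $M_0$.*

**Proof** We may assume that $\mathcal M$ is nonempty. Let $V$ be the set of stars in active rows and let $v=|V|$, so $Dm'<v\le2Dm'$. Put

$$\rho=m_1/m',\qquad p=16s/\Lambda,\qquad\theta=\Lambda/(2D).$$

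We have $\rho\ge\log^{-3d}m$ and $\Lambda\ge2\epsilon^{1/d}\log^\kappa m$. By the choice of $\kappa$, it follows that $p\le\rho^u$ for large $m$. Also $pn\to\infty$.

*A random family of constraints.* Independently select each active row with probability $\rho$, select each column with probability $p$, and mark each element of $V$ with probability $\theta$. Restrict $P$ to the selected rows and columns, and replace the unmarked stars by their values in $M_0$. Call a row *rich* if it now has at least $2s$ stars.

Repeat the following for as long as possible. Find a copy of a member of $\mathcal F$, and record the constraint $(A_0,A_1)$. Here $A_0$ consists of the elements of $V$ in the copy at which the copy agrees with $M_0$, and $A_1$ of those at which it disagrees. Then block all entries of $A_0\cup A_1$.

Every copy meets $V$, since $\mathcal M$ is nonempty. Hence the process stops. The recorded constraints are pairwise disjoint and have at most $u$ elements each, and every $A_1$ consists of marked entries.

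*Many constraints are recorded.* The number of marked stars of an active row in the selected columns is binomial with mean greater than $Dp\theta=8s$. By Chebyshev's inequality, it is at least $2s$ with probability at least $3/4$.

Let $\mathcal E$ be the event that the number $n'$ of selected columns lies in $[n_0,2pn]$. Its probability tends to one. If $Z$ is the number of rich rows, then $\mathbb E[Z\mathbf 1_{\mathcal E}]\ge m_1/2$.

When the process stops, a rich row with at most $s$ blocked entries still has at least $s$ stars. On $\mathcal E$, the number of such rows is less than

$$\epsilon(n'/s)^d\le\epsilon(32n/\Lambda)^d\le m_1/4,$$

because $\mathcal F$ is $\epsilon$-unavoidable. So at least $s(Z-m_1/4)$ entries are blocked. The expected number of recorded constraints is therefore at least $sm_1/(4u)$.

Give each constraint a weight equal to the probability that it is recorded. For some type $(k_0,k_1)$, the total weight is at least $sm_1/(4u(u+1)^2)$. The weights are rational, so we may scale the constraints of this type to a multiset $\mathcal K$.

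*The degrees are small.* Let $T_0,T_1\subseteq V$ be disjoint, of sizes $\ell_0$ and $\ell_1$, with $1\le\ell:=\ell_0+\ell_1\le u$. Suppose that together they occupy $i$ rows and $j$ columns. In any run, at most one recorded constraint contains them. The total weight of the constraints with $T_0\subseteq A_0$ and $T_1\subseteq A_1$ is thus at most

$$\rho^ip^j\theta^{\ell_1}\le p\rho^\ell\theta^{\ell_1}.$$

Indeed, $i=\ell$ if $j=1$, and we use $p\le\rho^u$ if $j\ge2$.

Put $\mu=\min(\Lambda m',v)$ and $b=\lceil\rho\mu\rceil$. Then $\mu\ge\Lambda m'/2$, $b\le m_1\Lambda$ and $\theta\le\mu/v$. The fraction of $\mathcal K$ that contains $(T_0,T_1)$ is at most

$$64u(u+1)^2\,\frac{\rho^{\ell-1}\theta^{\ell_1}}{\Lambda m'}\le64u(u+1)^2\,\frac{b^{\ell-1}}{\mu^{\ell_0}v^{\ell_1}} .$$

The parameter $s$ has cancelled, so the constant depends only on $d$.

For $M\in\mathcal M$, the indicator of $M\ne M_0$ on $V$ has at most $\mu$ ones and violates no constraint. Theorem 5 completes the proof. ■

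### 4.3 Iterating the Step

**Proof of Theorem 15** After describing $M_0$, start from the template consisting only of stars. Let $D$ run downward through the powers of two, from the largest one below $n$ to the smallest one that is at least $\sigma$. At the start of level $D$, the template agrees with $M$ and has at most $2D$ stars in each row.

While at least $m_1$ rows are active, apply Lemma 16, name an alternative that agrees with $M$, and update the template. When fewer than $m_1$ rows are active, reveal those rows completely. After the last level, reveal the at most $2m\sigma$ remaining stars.

We first bound the number of steps in a level. For a row $g$, let $\alpha_g$ be its current number of stars. Let $\beta_g\le\Lambda$ be the number of its stars that have been fixed during this level to a value different from $M_0$. Consider

$$\Phi=\sum_{g\text{ active}}\Bigl(\frac{\alpha_g}{2D}+1-\frac{\beta_g}{\Lambda}\Bigr).$$

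Each term lies in $(1/2,2]$. Each step lowers $\Phi$ by at least $\zeta m'/2\ge\zeta\Phi/4$. Since $\Phi\le2m$ at the start and $\Phi>m_1/2$ before every step, there are $O(\log(2+m/m_1))=O(\log\lambda)$ steps.

Suppose that $\Lambda=2D$. A step then costs $O(m_1\Lambda\log\lambda)$ bits, and revealing the remaining active rows costs at most $m_1\Lambda$ bits. The level costs $O(\lambda^{1-d}(\log\lambda)^2m\sigma)$ bits in all. The values of $\lambda\ge2$ at these levels form a geometric progression, so their total cost is $O(m\sigma)$.

At each of the $O(\log m)$ other levels, $\lambda\ge\log^3m$. Each step, and the revealing of the remaining active rows, costs $O(m_1\Lambda\log m)$ bits. The total for these levels is $O(\lambda^{1-d}m\sigma\log^3m)=O(m\sigma)$. ■

## 5. Unavoidable Patterns in Templates

In this section $m$ and $n$ denote the dimensions of a template, and are unrelated to the earlier values. We repeatedly use one observation: in a template with no copy of $U$, no $t$ rows have stars in $d+1$ common columns.

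### 5.1 Sauer's Lemma for Templates

**Lemma 17** *A template with $k$ columns, no blocked entries and no copy of $U$ has at most $2t(k+1)^d$ distinct rows.*

**Proof** View the distinct rows as subcubes of $\{0,1\}^k$. Call a vector *popular* if it lies in at least $t$ of them. The popular vectors have VC dimension at most $d$. Otherwise we could assign distinct rows greedily to $t$ witnesses of shattering, and obtain a copy of $U$.

A subcube that consists only of popular vectors has $j\le d$ stars. For given positions of these stars, the fixed parts of such subcubes form a class of VC dimension at most $d-j$. Hence there are at most $\sum_{j\le d}\binom kj(k+1)^{d-j}\le t(k+1)^d$ such subcubes.

From every other subcube choose an unpopular vector. The chosen vectors have VC dimension at most $d$, since distinct ones come from distinct rows. Each is chosen fewer than $t$ times. This accounts for at most $t(k+1)^d$ further subcubes. ■

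**Corollary 18** *The family $\{U\}$ is $\epsilon$-unavoidable for some $\epsilon=\epsilon(d)$.*

**Proof** Take $s=d+1$ and a template as in Definition 4 with no copy of $U$. Keep each column with probability $1/2$. A given row keeps $d+1$ stars and loses all its blocked entries with probability at least $t^{-2}$. Among the rows for which this happens, each restriction occurs fewer than $t$ times. By Lemma 17, the template has at most $2t^4(n+1)^d$ rows. ■

The rest of the section proves that removing a constant row from $U$ lowers the threshold below every constant.

**Theorem 19** *The family $\{U_0,U_1\}$ is $\epsilon$-unavoidable for every $\epsilon>0$.*

Suppose that this fails for some $\epsilon$. Then, for every $s$ and for arbitrarily large $n$, there is a template $P$ with the following properties:

- it has $n$ columns and $m=\lceil\epsilon(n/s)^d\rceil$ rows;
- each row $g$ has a set $B_g$ of exactly $s$ stars (surplus stars are set to $0$), and at most $s$ blocked entries;
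- it has no copy of $U_0$ or $U_1$, and hence none of $U$.

We use an auxiliary integer $K\ge2$, and always take $s$ large in terms of $K$, and $n$ large in terms of both. Implicit constants may now depend on $\epsilon$. We write $o(1)$ for a quantity whose bound tends to zero as first $n\to\infty$, then $s\to\infty$, and then $K\to\infty$.

For a set $A$ of columns, let $L(A)=\{g:A\subseteq B_g\}$. A *flag* is a pair $(g,A)$ with $A\subseteq B_g$ and $|A|=d-1$. All random choices from finite sets are uniform.

### 5.2 Cells and Their Centers

We partition the rows into *cells* and give every cell a *center* in $\{0,1\}^n$. Let $c_g$ be the center of the cell of $g$. Put

$$Y_g=\{x:P(g,x)\ne c_g(x)\},$$

a set that includes all stars and blocked entries of $g$. Let $L(g,A)$ be the set of rows of $L(A)$ in the cell of $g$.

**Lemma 20** *The cells and centers can be chosen so that a random flag $(g,A)$ satisfies*

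$$\mathbb E|Y_g|=O(Ks)\qquad\text{and}\qquad\mathbb E\frac1{|L(g,A)|}=O(1/K).$$

**Proof** Let $R$ contain each column independently with probability $p=1/(Ks)$. A row is *clean* if all its entries in $R$ are fixed. A given row fails to be clean with probability at most $2/K$. Clean rows with the same restriction to $R$ form a cell. Every other row is a cell by itself, with a center that agrees with its fixed entries.

For each set $S$ of columns, let $C_S$ be the class of restrictions to $S$ of the rows that are fixed on all of $S$. It has VC dimension at most $d$. Fix an orientation of its one-inclusion graph with out-degrees at most $d$.

Consider a cell of clean rows with restriction $z$ to $R$. Its center equals $z$ on $R$. At a column $x\notin R$, the center follows the extension of $z$ in $C_{R+x}$ if there is exactly one, and the head of the edge between them if there are two. It is $0$ if there is none.

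Suppose that $g$ is clean and has a fixed entry at $x$ that differs from $c_g(x)$. Then $x\notin R$, and an edge in direction $x$ leaves the restriction of $g$ in $C_{R+x}$. For each $S$, at most $d$ elements $x\in S$ are such directions for $g$. Moreover, $\Pr[R=S-x]\le\Pr[R=S]/p$. So the expected number of these errors is at most $d/p$, and $\mathbb E|Y_g|\le dKs+2s$.

For a $(d-1)$-set $A$, consider the rows of $L(A)$ that are fixed on $R\setminus A$, and let $Z_A$ be the number of their distinct restrictions to $R\setminus A$. The sum of $1/|L(g,A)|$ over the flags with $g$ clean is at most $\sum_AZ_A$. The variable $Z_A$ is independent of $R\cap A$. If $A\subseteq R$, it counts the distinct restrictions to $R$ that have stars exactly on $A$ and no blocked entry. By Lemma 17,

$$p^{d-1}\,\mathbb E\sum_AZ_A=\mathbb E\sum_{A\subseteq R}Z_A\le2t\,\mathbb E(|R|+1)^d=O((pn)^d).$$

There are $m\binom s{d-1}=\Omega(n^d/s)$ flags. Hence the clean rows contribute $O(ps)=O(1/K)$ to the second average, and the other rows contribute at most $2/K$. By Markov's inequality, some choice of $R$ satisfies both bounds. ■

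Fix such cells and centers. The next lemma says that a star of a neighboring row rarely falls into a prescribed small set.

**Lemma 21** *Let $Y,a,L,h,x$ be random variables with the following properties.*

- *$Y$ is a set of columns with $\mathbb E|Y|=O(Ks)$.*
- *$a$ is a column. Given $Y$, each value of $a$ has probability at most $1/(s-d)$.*
- *$L$ is a nonempty subset of $L(\{a\})$. Given $(Y,a,L)$, the row $h$ is uniform in $L$.*
- *$x\in B_h$. Given $(Y,a,L,h)$, each value of $x$ has probability at most $1/(s-d)$.*

*Then, uniformly in $D\ge1$,*

$$\Pr[x\in Y\text{ and }|L|\ge D]\le t/D+o(1).$$

*If moreover $\mathbb E(1/|L|)=O(1/K)$, then $\Pr[x\in Y]=o(1)$.*

**Proof** Except with probability $O(1/K)$, we have $|Y|\le K^2s$. Assume this, and let $Q$ be the set of rows with at least $s/K$ stars in $Y$. Every $(d+1)$-subset of $Y$ consists of stars in fewer than $t$ rows, so

$$|Q|\binom{\lceil s/K\rceil}{d+1}\le t\binom{K^2s}{d+1}.$$

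Thus $|Q|$ is bounded in terms of $K$ and $d$ alone. At most $d\binom{|Q|}t$ columns are stars of $t$ or more rows of $Q$, so $a$ is such a column with probability $o(1)$.

If $a$ is not such a column and $|L|\ge D$, then $h\in Q$ with conditional probability at most $t/D$. If $h\notin Q$, then $x\in Y$ with conditional probability at most $s/(K(s-d))=o(1)$. This proves the first claim. For the second, take $D=\sqrt K$ and use Markov's inequality. ■

We will use the following special case. If $(f,A)$ is a random flag, $h$ is random in $L(f,A)$, and $x$ is random in $B_h\setminus A$, then

$$\Pr[x\in Y_f]=o(1).\tag{1}$$

To see this, take $Y=Y_f$ and $L=L(f,A)$, and let $a$ be random in $A$. Note also that $(h,A)$ is again a random flag, and that $f$ is uniform in $L(h,A)$ given $(h,A)$.

### 5.3 From Local Centers to Nearly Constant Columns

The centers describe only nearby rows. We now show that they also predict the values of all the other rows of $L(A)$. For a flag $(g,A)$ and $x\in B_g\setminus A$, put

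$$F(g,A,x)=\{h\in L(A):P(h,x)=1-c_g(x)\}.$$

**Lemma 22** *If $(g,A)$ is a random flag and $x$ is random in $B_g\setminus A$, then*

$$\mathbb E\,\frac{|F(g,A,x)|}{|L(A)|}=o(1).$$

**Proof** Choose $g'$ at random in $L(g,A)$, and $x'$ at random in $B_{g'}\setminus A$. Given $A$ and the cell, the pairs $(g,x)$ and $(g',x')$ are independent and identically distributed. Let $c$ be the center of the cell, and list $A$ in random order as $a_1,\dots,a_{d-1}$.

We look for distinct rows that realize all patterns on $A+x+x'$, except those that differ from $c$ at both $x$ and $x'$. We describe a pattern by the positions at which it differs from $c$. The auxiliary rows $f$ below are chosen independently for the different patterns.

(i) If the pattern differs exactly on $A+x$, use $g$. This works if $x'\notin Y_g$, which has probability $1-o(1)$ by (1).

(ii) If it differs at neither $x$ nor $x'$, use a random $f\in L(g,A)$. This works if $x,x'\notin Y_f$, which again has probability $1-o(1)$ by (1).

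(iii) Suppose that it differs at $x$, but not at $x'$ and not at some $a_i$. Use a random $f\in L(g,A-a_i+x)$. This works if $a_i,x'\notin Y_f$. The pair $(g,A-a_i+x)$ is a random flag, and given this flag and $f$, the column $a_i$ is uniform among the other stars of $g$. So (1) applies to $a_i$. For $x'$, apply Lemma 21 with $Y=Y_f$, $a=a_i$, $L=L(g,A)$ and $h=g'$.

(iv) Treat the patterns that differ at $x'$ but not at $x$ symmetrically.

By Lemma 20, two of these rows coincide with probability $O(1/K)$. So all the requirements hold with probability $1-o(1)$. In that case $x\ne x'$, because $x\in Y_g$ and $x'\notin Y_g$.

Write $F=F(g,A,x)$ and $F'=F(g',A,x')$. Any row of $F\cap F'$ can realize any of the $2^{d-1}$ remaining patterns. It differs from all the rows chosen above, since each of those has the fixed value of $c$ at $x$ or at $x'$. As $P$ has no copy of $U$, we get $|F\cap F'|<2^{d-1}$ with probability $1-o(1)$. By Lemma 20,

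$$\mathbb E\,\frac{|F\cap F'|}{|L(A)|}=o(1).$$

Let $h$ be random in $L(A)$. Given $A$, the cell and $h$, the events $h\in F$ and $h\in F'$ are independent and equally likely. By the Cauchy–Schwarz inequality, the last expectation is at least $(\mathbb E\,|F|/|L(A)|)^2$. ■

### 5.4 Finding the Pattern

Let $D\ge4t$ be a constant. Call a $d$-set $e$ of columns *heavy* if $|L(e)|\ge D$, and *light* otherwise.

**Lemma 23** *Let $g$ be a random row and $T$ a random $(d+1)$-subset of $B_g$. The probability that all $d$-subsets of $T$ are heavy is at most $2(d+1)t/D+o(1)$.*

**Proof** Call $x\in T$ *obstructed* if $T-x$ is heavy and more than half of the rows of $L(T-x)$ are blocked at $x$.

Choose $x\in T$, then $f\in L(T-x)$ and $a\in T-x$, all at random. Given $f$ and $T-x$, the row $g$ is uniform in $L(T-x)$. Apply Lemma 21 with $Y$ the set of blocked columns of $f$, with $L=L(T-x)$ and with $h=g$. It shows that $x$ is obstructed with probability at most $2t/D+o(1)$. It therefore suffices to prove that, if all $d$-subsets of $T$ are heavy, then some element of $T$ is obstructed.

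Suppose not. Then for each $x\in T$ there is a value $z_x$ such that at least $D/4\ge t$ rows of $L(T-x)$ have $z_x$ or a star at $x$. Every pattern on $T$ that agrees with $z$ somewhere can thus be realized by $t$ different rows. The row $g$ realizes the one remaining pattern. A greedy choice of distinct rows gives a copy of $U$, a contradiction. ■

**Proof of Theorem 19** We first choose constants that do not depend on $K$, $s$ or $n$. By Ramsey's theorem, there is $r$ with the following property: if the points and the $d$-subsets of an $r$-set are each colored with two colors, then some $(d+1)$-subset has all its points of one color and all its $d$-subsets of one color. Put

$$D=16(d+1)t\binom r{d+1},\qquad\delta=\frac{\epsilon}{16Dd^d\binom rd}.$$

Let $\xi$ be given by the removal lemma for $\delta$, and put $\gamma=\min\{1/(8t),\,\xi/(4\epsilon)\}$.

Call a $d$-set $e\subseteq B_g$ *good for* $g$ if every $x\in e$ satisfies

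$$|L(e-x)|\ge1/\gamma\qquad\text{and}\qquad|F(g,e-x,x)|\le\gamma|L(e-x)| .$$

By Lemmas 20 and 22, a random $d$-subset of the stars of a random row is good for it with probability $1-o(1)$.

For $b\in\{0,1\}$, define a $d$-uniform hypergraph $\mathcal G_b$ on the columns. Its edges are the sets $e$ that are good for some row $g$ whose center $c_g$ equals $b$ on all of $e$.

*One of the two hypergraphs has many simplices.* Suppose that both have fewer than $\xi n^{d+1}$ simplices. Then there is a family $\mathcal R$ of at most $2\delta n^d$ sets of size $d$ that contains an edge of every simplex of either hypergraph. Choose a random row $g$ and a random $r$-subset of $B_g$, and consider three events.

- Some $d$-subset is not good for $g$. This has probability $o(1)$.
- Some $(d+1)$-subset has only heavy $d$-subsets. This has probability at most $1/8+o(1)$, by Lemma 23.
- Some light $d$-subset belongs to $\mathcal R$. Since $m\binom sd\ge\epsilon n^d/d^d$, this has probability at most $\binom rd\,2\delta Dd^d/\epsilon=1/8$.

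For suitably large $K$, $s$ and $n$, some choice avoids all three events. By the definition of $r$, it contains a $(d+1)$-set on which $c_g$ is constant and whose $d$-subsets are all light. This set is a simplex of $\mathcal G_0$ or $\mathcal G_1$ with no edge in $\mathcal R$, a contradiction.

By the symmetry between $0$ and $1$, we may assume that $\mathcal G_0$ has at least $\xi n^{d+1}$ simplices. For each of its edges $e$, fix a row $f_e\in L(e)$.

*Discarding degenerate simplices.* Discard a simplex $T$ if one of the following holds for some distinct $x,y\in T$, where $A=T-x-y$.

(a) The entry of $f_{T-x}$ at $x$ is not fixed. This discards at most $2sn^d$ simplices.

(b) More than a quarter of the rows of $L(A)$ are not fixed at $x$. For each $A$, this holds for at most $8s$ columns $x$. So at most $8sn^d$ simplices are discarded.

(c) The entry of $f_{T-x}$ at $x$ is $1$. As $A+x$ is an edge of $\mathcal G_0$, at most $\gamma|L(A)|$ rows of $L(A)$ have a $1$ at $x$. The row $f_{T-x}$ is one of them, and $y$ is one of its stars. So the number of simplices discarded is at most

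$$\gamma sn\sum_A|L(A)|\le\gamma nms^d\le2\gamma\epsilon n^{d+1}\le\tfrac12\xi n^{d+1}.$$

When $n$ is large in terms of $s$, some simplex $T$ survives.

*The surviving simplex carries a copy of $U_1$.* For each $x\in T$, the row $f_{T-x}$ has stars on $T-x$ and a $0$ at $x$. These $d+1$ rows are distinct, and they realize the patterns with exactly one zero.

Now take a pattern with zeros at two columns $x$ and $y$, and let $A=T-x-y$. By (b) and the definition of $\mathcal G_0$, at least

$$\bigl(\tfrac12-2\gamma\bigr)|L(A)|\ge\frac1{4\gamma}\ge t$$

rows of $L(A)$ are $0$ at both $x$ and $y$. Each of them can realize the pattern. Choosing distinct rows greedily, we realize every pattern except the all-one pattern. So $P$ contains a copy of $U_1$, a contradiction. ■

Corollary 18 and Theorem 19, together with Theorem 15, prove Theorem 8. This completes the proofs of all results in Section 3.

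## 6. Conclusions and Open Problems

Whether a typical class of small VC dimension is hard to embed depends on how many concepts it has. With as many concepts as instances, it is nearly as hard as possible. With about $n^{d/2}$ concepts, and for the values of $n$ that Theorem 7 supplies, its dimension exponent is $1/2$ for every $d$. Throughout the admissible range, knowing the class amounts to knowing the target concept on almost all instances. The uniform distribution on classes of a given VC dimension is thus, in this range, a poor model of a learner's uncertainty about the target.

Three questions remain. First, Theorem 7 is proved for a positive proportion of the values of $n$, whereas Theorem 6 holds for all admissible $n$. By Lemma 11, the stronger bound would hold for all of them if $H(m,n)-H(m,n-1)=\Omega(m^{1-1/d})$ throughout the range. We know this inequality only on average.

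Second, our bounds on the typical dimension meet only at $m\approx n^{d/2}$. For $m=n^k$ with $d/2<k<d$, and for the sizes covered by Theorem 7, they leave its exponent between $1-k/d$ and $k/d$. We expect the lower value to be correct.

Third, we obtain no upper bound on the typical dimension when $m$ is polynomially smaller than $n^{d/2}$, or when $m$ is of order $n^d$. In particular, the typical dimension of a maximum class remains unknown.
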